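\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Knows}{\mathsf{Knows}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\Half}{\mathsf{Half}}
\newcommand{\Same}{\mathsf{Same}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\TwoEXP}{\mathsf{2EXP}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}

\newtheorem{theorem}{Theorem}
\newtheorem*{formal}{Theorem \ref{main}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
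\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\title{Is Causal Reasoning Harder When Agents Learn from Experiments?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moss\'e, Ibeling, and Icard reduced satisfiability in causal probability languages to satisfiability in purely probabilistic ones, and asked whether such a reduction remains possible with several agents. We show that it does not, for any of their four languages, if agents learn from interventions. In our models each agent observes a private signal after every intervention and remembers what she has seen. The exogenous state stays fixed, and the models are finite but may choose the ranges of their variables. For comparative and linear probability, causal satisfiability is then $\TwoEXP$-complete, while the intervention-free problem is in $\EXP$. For conditional and polynomial probability, causal satisfiability is \emph{undecidable}, while the intervention-free problem is in $\EXPSPACE$. The lower bounds need only one agent. Undecidability needs only two consecutive experiments, and with one experiment the problem is decidable.
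\end{abstract}

\section{Motivation and Preview}

Causal languages say much more than probabilistic ones, yet \cite{MII} proved that they are no harder to reason in. Their reduction from causal to probabilistic satisfiability works whatever arithmetic is allowed on probabilities. With comparisons or sums, both problems are $\NP$-complete. With conditional probabilities or polynomials, both are $\exists\mathbb{R}$-complete. They close by proposing a multi-agent version of their languages, motivated by counterfactual reasoning in games, and asking whether a reduction to pure probability would still exist there.

Once a language can speak about what agents believe, it can also speak about what they \emph{would} believe. An intervention changes what an agent sees, and therefore what she thinks. This is the usual reason for performing one.

\begin{example}[Two tests]\label{ex:tests}
An engineer $a$ examines a device containing two hidden, independent, fair bits. A switch $X$ normally rests at position $2$, where her gauge shows nothing. At position $j\in\{0,1\}$ the gauge shows bit $j$. The device is faulty ($F$) just when the bits differ. Neither test alone tells her anything about the fault:
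\[
[X=0]\big(\PP_a(F)=\PP_a(\neg F)\big)\ \wedge\ [X=1]\big(\PP_a(F)=\PP_a(\neg F)\big).
\]
If she runs one test after the other, however, she settles the matter:
\[
[X=0][X=1]\big(\PP_a(F)=1\ \vee\ \PP_a(\neg F)=1\big).
\]
Her manager $b$, who never sees the gauge, can assign probabilities to such statements, as in $\PP_b\big([X=0][X=1]\,\PP_a(F)=1\big)=\tfrac12$.
\end{example}

We allow interventions and probability operators to nest in this way, and keep the four grades of arithmetic of \cite{MII}. Deleting the interventions leaves a logic of higher-order beliefs of the familiar kind, in which each agent conditions a prior on a private signal. We call this the \emph{pure} language. Our main result is that the causal language cannot be reduced to it.

\begin{theorem}[Informal]\label{main}
Suppose agents observe their signals after each intervention and remember them, in finite models with no preset bound on the number of signal values.
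\begin{enumerate}
\item With comparisons or sums of probabilities, causal reasoning is complete for doubly exponential time. Pure reasoning takes at most exponential time.
\item With conditional probabilities or polynomials, causal reasoning is undecidable as soon as beliefs can be evaluated after two consecutive experiments. With at most one experiment, and in particular in the pure language, it is decidable.
\end{enumerate}
\end{theorem}

Neither separation rests on a conjecture in complexity theory. The line that \cite{MII} draw between additive and multiplicative languages reappears, but now as the line between decidable and undecidable.

The source of undecidability is visible in Example~\ref{ex:tests}. The engineer's information after both tests refines her information after either one. A single independence statement, required at all three stages, can force her credence in an event to be unchanged by the second test. This lets a formula pass exact real numbers from one possible outcome of a test to another, and so simulate a counter machine.

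\subsubsection*{Relation to previous work}

The closest complexity results concern languages with a summation operator. With summation and multiplication, probabilistic and causal satisfiability remain equally hard for fixed ranges \citep{ZBL,DZBL}, and both are undecidable for unbounded ranges \citep{IIM}. With summation but no multiplication, \cite{DZBL} obtain completeness for $\NP^{\mathsf{PP}}$, $\mathsf{PSPACE}$, and $\NEXP$ on the three levels of Pearl's hierarchy. This is a separation provided those classes differ. Our languages have no summation operator.

The ingredients of our semantics are not new. Beliefs are modeled as in \cite{Aumann}, and logics for nested probabilities go back to \cite{FH} and \cite{HM}. Agents who condition on remembered observations appear in \cite{MK}, and interventions in games in \cite{Hammond}. The idea that an intervention both alters a causal model and informs an observer is taken from \cite{Barbero}, who axiomatize a qualitative logic of this kind. Perfect recall is known to cause undecidability in logics with temporal operators \citep{HV,MP}. Our formulas have none, and the undecidable ones look only two steps ahead.

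Several proof ideas also have precedents. \cite{CK} encode counters as probabilities and use convexity to make them rigid, in proving that PCTL satisfiability is undecidable. They use a different gadget, and a temporal operator. Our results for the additive languages adapt two ideas from Gr\"adel's \citeyearpar{Gradel} analysis of the guarded fragment: storing exponentially many bits at addresses given by tuples, and building finite models from a theorem of \cite{Herwig}. That tree-shaped families of information partitions are much more flexible than other families is a theme of \cite{BFK}.

\subsubsection*{Overview of the paper}

We define the languages in \S\ref{sec:lang} and state Theorem~\ref{main} formally in \S\ref{sec:complexity}. The lower bounds and then the upper bounds are proved in \S\ref{sec:results}. In \S\ref{sec:conclusion} we discuss which modeling assumptions the results depend on.

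\section{Introducing Languages for Agents Who Experiment}\label{sec:lang}

\subsection{Syntax}

Fix countable supplies of variables, values, and agents. Each agent $a$ has a variable $S_a$, her \emph{signal}, and distinct agents have distinct signals. An \emph{intervention} $\alpha$ is a finite conjunction of assignments $V=v$ to distinct variables. For $*\in\{\mathrm{comp},\mathrm{lin},\mathrm{cond},\mathrm{poly}\}$, the causal language $\mathcal{L}^*$ is given by
\[
\varphi ::= V=v \mid \neg\varphi \mid \varphi\wedge\varphi \mid [\alpha]\varphi \mid \mathbf{t}\geq\mathbf{t}'.
\]
In a \emph{comparison} $\mathbf{t}\geq\mathbf{t}'$, both terms belong to one agent $a$ and are generated by
\begin{align*}
\mathrm{comp}:&\quad \mathbf{t}::=\PP_a(\varphi) &
\mathrm{lin}:&\quad \mathbf{t}::=\PP_a(\varphi)\mid \mathbf{t}+\mathbf{t}\\
\mathrm{cond}:&\quad \mathbf{t}::=\PP_a(\varphi\mid\varphi) &
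\mathrm{poly}:&\quad \mathbf{t}::=\PP_a(\varphi)\mid \mathbf{t}+\mathbf{t}\mid\mathbf{t}\cdot\mathbf{t}.
\end{align*}
We call the first two languages \emph{additive} and the last two \emph{multiplicative}. The other connectives, $\top$, $=$, and $>$ are defined as usual. In $\mathcal{L}^{\mathrm{cond}}$, the term $\PP_a(\varphi)$ stands for $\PP_a(\varphi\mid\top)$. Note that the syntax has no way to compare two agents' credences, or one agent's credences after two different experiments.

\begin{definition}
The \emph{depth} of a formula is the largest number of operators $[\alpha]$ that have one and the same comparison in their scope. A formula is \emph{pure} if it contains no operator $[\alpha]$.
\end{definition}

Thus $\PP_a([\alpha]Y=1)\geq\PP_a(Y=1)$ has depth $0$, as does every formula of \cite{MII}. The first two displays of Example~\ref{ex:tests} have depths $1$ and $2$.

\subsection{Semantics}

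\begin{definition}
A \emph{model} consists of:
\begin{enumerate}[label=(\alph*),nosep]
\item a finite set $\Omega$ of exogenous \emph{states};
\item a finite, linearly ordered set of variables, each with a finite range;
\item for each variable $V$, a function $f_V$ giving its value from the state and the values of earlier variables;
\item for each agent $a$, a strictly positive \emph{prior} $\prob_a$ on $\Omega$.
\end{enumerate}
A model for $\varphi$ must include the variables of $\varphi$ and the signals of its agents, with ranges containing the values that $\varphi$ names for them.
\end{definition}

This is a recursive structural causal model with one measure per agent. Ranges may contain values that the formula does not name, just as a type space may have any number of types. All our results hold whether or not the priors are required to be equal.

A \emph{history} is a finite sequence $h=(\alpha_1,\dots,\alpha_m)$ of interventions, and $\varepsilon$ is the empty history. We say that $h$ \emph{sets} $V$ to $v$ if the last $\alpha_i$ mentioning $V$ contains $V=v$. Let $V_h(u)$ be the value of $V$ at state $u$ when the functions of the variables set by $h$ are replaced by the corresponding constants. If $h_0=\varepsilon,h_1,\dots,h_m=h$ are the prefixes of $h$, then agent $a$'s \emph{record} and \emph{cell} are
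\[
\rho_a(h,u)=\big((S_a)_{h_0}(u),\dots,(S_a)_{h_m}(u)\big),
\qquad
C_a(h,u)=\{u'\in\Omega:\rho_a(h,u')=\rho_a(h,u)\}.
\]
The agent knows which interventions were performed and remembers each reading. Truth is defined at a history and a state, with the usual Boolean clauses and
\[
h,u\models V=v \iff V_h(u)=v,
\qquad\qquad
h,u\models[\alpha]\varphi \iff h\alpha,u\models\varphi .
\]
At $h,u$, the term $\PP_a(\varphi)$ denotes $\prob_a\big(\{u':h,u'\models\varphi\}\mid C_a(h,u)\big)$. Conditional terms denote the usual ratios, with value $1$ when the condition has probability $0$. A formula is \emph{satisfiable} if it is true at $\varepsilon,u$ for some state $u$ of some model. When $S_a$ is constant, $\PP_a$ denotes the prior, and the formulas of \cite{MII} get their original truth conditions.

\section{Introducing the Complexity Bounds}\label{sec:complexity}

Write $\SAT^*$ for the satisfiability problem of $\mathcal{L}^*$ and $\SAT^*_{\mathrm{pure}}$ for its restriction to pure formulas. The number of agents is not bounded. The classes $\EXP$ and $\TwoEXP$ contain the problems solvable in time $2^{\mathrm{poly}(n)}$ and $2^{2^{\mathrm{poly}(n)}}$, and $\Sigma^0_1$ contains the recursively enumerable problems. An \emph{$\NP$-reduction}, the kind constructed by \cite{MII}, is a nondeterministic polynomial-time machine whose input is satisfiable iff some branch outputs a satisfiable formula.

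\begin{formal}
Over the models of \S\ref{sec:lang}, with or without a common prior:
\begin{enumerate}
\item $\SAT^{\mathrm{comp}}$ and $\SAT^{\mathrm{lin}}$ are $\TwoEXP$-complete. For each fixed bound on depth, they are in $\EXP$.
\item $\SAT^{\mathrm{cond}}$ and $\SAT^{\mathrm{poly}}$ are $\Sigma^0_1$-complete, already at depth $2$. At depth at most $1$, they are in $\EXPSPACE$.
\end{enumerate}
Both lower bounds hold for formulas with a single agent, in which all interventions act on a single variable.
\end{formal}

\begin{corollary}\label{cor}
For the additive languages there is no $\NP$-reduction from $\SAT^*$ to $\SAT^*_{\mathrm{pure}}$. For the multiplicative languages there is no computable reduction, and the valid formulas of $\mathcal{L}^*$ are not recursively enumerable.
\end{corollary}

We use the following published results.
\begin{itemize}
\item It is $\Sigma^0_1$-complete to decide whether a deterministic two-counter machine halts when started with both counters at zero \citep{Minsky}.
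\item Alternating exponential space equals $\TwoEXP$ \citep{CKS}.
\item The existential theory of the reals is decidable in polynomial space \citep{Canny}.
\item \emph{Herwig's theorem.} Every finite structure $\mathfrak{A}$ in a finite relational signature is an induced substructure of a finite structure $\mathfrak{B}$ such that every isomorphism between induced substructures of $\mathfrak{A}$ extends to an automorphism of $\mathfrak{B}$ \citep{Herwig}.
\end{itemize}
We also use Carath\'eodory's theorem: a nonnegative combination of vectors in $\mathbb{R}^k$ is a positive combination of at most $k$ of them.

\section{Results}\label{sec:results}

\subsection{Two Experiments Define a Graph}\label{sec:graph}

Both lower bounds use a single agent, so we drop her index until \S\ref{sec:tables}. All interventions set one variable $X$, and $[x]$ abbreviates $[X=x]$. Put
\[
\K\psi:=\PP(\psi)\geq\PP(\top),\qquad \Diamond\psi:=\neg\K\neg\psi .
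\]
Since the prior is positive, $\K\psi$ says that $\psi$ holds throughout the current cell.

For each variable $V$ other than $X$ and $S$, we write $V=v$ as shorthand for $[0](V=v)$. This formula picks out the same set of states at every history, and the shorthand does not affect depth. For a two-valued variable $A$ we write just $A$ for $A=1$. Finally, $\Knows(V)$ is $\bigvee_v\K(V=v)$, where $v$ runs over a stated finite set of intended values.

Suppose a formula is evaluated at $\varepsilon,u_0$, and let $\Omega_0=C(\varepsilon,u_0)$. We associate a bipartite graph with $\Omega_0$.
\begin{itemize}[nosep]
\item For $j\in\{0,1\}$, the \emph{vertices on side $j$} are the cells inside $\Omega_0$ at the history $(X=j)$.
\item The \emph{edges} are the cells inside $\Omega_0$ at the history $(X=0,X=1)$.
\end{itemize}
The record at the latter history consists of the initial reading and the readings under $X=0$ and $X=1$. Hence an edge is exactly a nonempty intersection of a vertex on side $0$ with a vertex on side $1$, which we call its \emph{endpoints}. Each vertex is the disjoint union of its edges.

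An outermost $\K$ imposes a condition on every state of $\Omega_0$. Within it, $[j]\PP$ is probability conditional on the state's side-$j$ vertex, and $[0][1]\PP$ is probability conditional on its edge. A variable $D$ with intended values $0,1$ will orient the edges: the \emph{source} of an edge on which $D=j$ is its endpoint on side $j$, and the other endpoint is its \emph{target}.

\subsection{Undecidability}

We will store the value $c$ of a counter at a vertex as a probability $2^{-c}$. The difficulty is that a comparison made at an edge sees only probabilities conditional on that edge. The next lemma makes these agree with the probabilities at the endpoints. In $\mathcal{L}^{\mathrm{cond}}$ define
\[
\Sq(A,A'):=\ \PP(A)=\PP(A')\ \wedge\ \PP(A\mid A')=\PP(A).
\]
In $\mathcal{L}^{\mathrm{poly}}$ replace the second conjunct by $\PP(A\wedge A')=\PP(A)\cdot\PP(A')$. Either version implies $\PP(A\wedge A')=\PP(A)^2$, and either is true when $A,A'$ are independent with the same positive probability.

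\begin{lemma}[Rigidity]\label{lem:rigid}
If $\Sq(A,A')$ holds conditional on a vertex $v$ and conditional on each of its edges, then $\prob(A\mid e)=\prob(A\mid v)$ for each edge $e$ of $v$.
\end{lemma}

\begin{proof}
Let $\lambda_e=\prob(e\mid v)>0$, $x_e=\prob(A\mid e)$, and $x=\prob(A\mid v)$. The law of total probability, applied to $A$ and to $A\wedge A'$, gives $\sum_e\lambda_ex_e=x$ and $\sum_e\lambda_ex_e^2=x^2$. Therefore $\sum_e\lambda_e(x_e-x)^2=0$.
\end{proof}

\begin{proposition}\label{prop:undec}
$\SAT^{\mathrm{cond}}$ and $\SAT^{\mathrm{poly}}$ are $\Sigma^0_1$-hard for one-agent formulas of depth $2$.
\end{proposition}

\begin{proof}
Fix a two-counter machine with initial control state $q_0$ and halting state $q_{\mathrm{halt}}\neq q_0$. Every other control state, and $q_0$ itself, carries one instruction, of one of two forms:
\begin{itemize}[nosep]
\item increment counter $i$ and go to $q'$;
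\item if counter $i$ is zero go to $q'$, and otherwise decrement it and go to $q''$.
\end{itemize}
Besides $X,S,D$ we use variables $Q^0,Q^1$, whose intended values are the control states, and two-valued variables $Z$, $A^j_i$, $A'^{\,j}_i$ for $j\in\{0,1\}$ and $i\in\{1,2\}$. Put
\begin{align*}
\Same_i&:=\ \PP(A^0_i)=\PP(A^1_i),\\
\Half(A,B)&:=\ \PP(A)=\PP(B\wedge Z)\ \wedge\ \PP(A)=\PP(B\wedge\neg Z).
\end{align*}
Then $\Half(A,B)$ implies $\PP(B)=2\PP(A)$, and the converse holds when $Z$ is fair and independent of $B$. Write $\bar\jmath=1-j$. If $q$ increments counter $i$, let $\Step^j_q$ be
\[
\Same_{3-i}\ \wedge\ Q^{\bar\jmath}=q'\ \wedge\ \Half(A^{\bar\jmath}_i,A^j_i).
\]
If $q$ tests counter $i$, let $\Step^j_q$ be
\[
\Same_{3-i}\ \wedge\ \big(\K A^j_i\to(Q^{\bar\jmath}=q'\wedge\Same_i)\big)\ \wedge\ \big(\neg\K A^j_i\to(Q^{\bar\jmath}=q''\wedge\Half(A^j_i,A^{\bar\jmath}_i))\big).
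\]
Let $\chi$ be the conjunction of the following, over all $i$, $j$, and $q\neq q_{\mathrm{halt}}$:
\begin{enumerate}[label=(C\arabic*)]
\item $[j]\Knows(Q^j)\ \wedge\ [0][1]\Knows(D)$;
\item $[j]\Sq(A^j_i,A'^{\,j}_i)\ \wedge\ [0][1]\Sq(A^j_i,A'^{\,j}_i)$;
\item $Q^j=q\ \to\ [j]\big(\PP(D=j)>\PP(D=\bar\jmath)\big)$;
\item $(D=j\wedge Q^j=q)\ \to\ [0][1]\Step^j_q$.
\end{enumerate}
The formula
\[
\varphi:=\ \K\chi\ \wedge\ \Diamond\big(Q^0=q_0\wedge[0]\K(A^0_1\wedge A^0_2)\big)
\]
has depth $2$. We show that it is satisfiable iff the machine halts.

\medskip\noindent\textbf{Soundness.} Suppose $\varphi$ holds, and consider the graph of \S\ref{sec:graph}. By (C1), every edge is oriented, and $Q^j$ is constant on every vertex of side $j$. Say that such a vertex $v$ \emph{encodes} the configuration $(q,c_1,c_2)$ if $Q^j=q$ on $v$ and $\prob(A^j_i\mid v)=2^{-c_i}$ for $i=1,2$. By the second conjunct of $\varphi$, some vertex encodes the initial configuration.

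By (C2) and Lemma~\ref{lem:rigid}, the probability of $A^j_i$ conditional on an edge equals its probability conditional on that edge's side-$j$ endpoint. So (C4) says that if the source of an edge encodes a non-halting configuration, then its target encodes the next configuration.

Assume the machine never halts. Let $R$ be the nonempty set of vertices that encode a configuration in its run. Every edge with source in $R$ has its target in $R$. Write $\mathrm{out}(v)$ and $\mathrm{in}(v)$ for the total prior probability of the edges with source $v$ and with target $v$. Then
\[
\sum_{v\in R}\mathrm{out}(v)\ \leq\ \sum_{v\in R}\mathrm{in}(v).
\]
But (C3) gives $\mathrm{out}(v)>\mathrm{in}(v)$ for every $v\in R$, a contradiction.

\medskip\noindent\textbf{Completeness.} Suppose the machine halts after $m\geq1$ steps. Take a path with vertices $v_0,\dots,v_m$, put $v_t$ on side $t\bmod 2$, and associate with $v_t$ the configuration at time $t$. Let $e_t$ join $v_t$ to $v_{t+1}$.

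A state consists of an edge $e_t$, drawn with probability proportional to $2^t$, together with values for the nine two-valued variables. These are drawn independently given the edge. The variable $Z$ is fair, and each of $A^j_i$ and $A'^{\,j}_i$ holds with probability $2^{-c_i}$, where $c_i$ is counter $i$ at the edge's side-$j$ endpoint. Discard the states of probability zero. On $e_t$ let $D=t\bmod 2$, and let $Q^j$ be the control state at the side-$j$ endpoint. Without intervention $X=2$. The signal $S$ is $0$ when $X=2$, and is the index of the side-$j$ endpoint when $X=j$.

Now $\Omega_0=\Omega$, and the associated graph is our path. Conditions (C1) and (C4) and the second conjunct of $\varphi$ hold by construction. Condition (C2) holds on each edge by independence. It holds at a side-$j$ vertex because $(A^j_i,A'^{\,j}_i)$ has the same distribution on all edges of that vertex. Condition (C3) holds because each $v_t$ with $t<m$ has an outgoing edge of weight $2^t$ and at most one incoming edge, of weight $2^{t-1}$.
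\end{proof}

\subsection{Doubly Exponential Hardness}

Without multiplication we cannot store real numbers at vertices. We can still store exponentially many bits there, by letting further experiments reveal an address.

\begin{proposition}\label{prop:2exp}
$\SAT^{\mathrm{comp}}$ is $\TwoEXP$-hard for one-agent formulas whose only comparisons have the form $\K\psi$.
\end{proposition}

\begin{proof}
Fix an alternating Turing machine that uses at most $2^n$ tape cells on input $x$, where $n\geq|x|$ is polynomial in $|x|$. By the usual normalizations we may assume that every computation path halts, that the initial configuration is not halting, and that every non-halting configuration has two successors, numbered $0$ and $1$.

Write configurations as words $w:\mathbb{Z}/2^n\to\Sigma$, where the letter at the head position includes the control state. There are functions $g_0,g_1:\Sigma^3\to\Sigma$ such that successor $b$ of a non-halting configuration $w$ has the letter $g_b(w(p-1),w(p),w(p+1))$ at each position $p$.

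Give $X$ another $3n$ values $y_1,\dots,y_{3n}$, split into three blocks of $n$. Let $\beta_k$ be the formula $[y_k](S=1)$, whose truth depends only on the state. For $r\in\{1,2,3\}$, the formulas $\beta_k$ of block $r$ give the binary digits of an \emph{address} $p_r(u)\in\mathbb{Z}/2^n$. Conditions such as $p_1=p_2$ and $p_1+1=p_2$ are expressed by Boolean formulas of polynomial size. Let $[\mathrm{read}_r]$ be the string of $n$ operators $[y_k]$ for block $r$.

We use variables $D,B$ with intended values $0,1$, and variables $W^j_r$ with intended values in $\Sigma$. Let $\chi$ be the conjunction, over all $k,j,r,r'$ and $b\in\{0,1\}$, of:
\begin{enumerate}[label=(A\arabic*)]
\item $[y_k](S=0\vee S=1)$;
\item $[0][1][y_1]\cdots[y_{k-1}](\Diamond\beta_k\wedge\Diamond\neg\beta_k)$;
\item $[j][\mathrm{read}_r]\Knows(W^j_r)\ \wedge\ [0][1]\big(\Knows(D)\wedge\Knows(B)\big)$;
\item $p_r=p_{r'}\ \to\ W^j_r=W^j_{r'}$;
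\item $(D=j\wedge B=b\wedge p_1+1=p_2\wedge p_2+1=p_3)\ \to\ W^{1-j}_2=g_b(W^j_1,W^j_2,W^j_3)$;
\item $W^j_2$ does not contain a rejecting control state; if it contains an existential one, then $[j]\Diamond(D=j)$; and if it contains a universal one, then $[j]\Diamond(D=j\wedge B=b)$.
\end{enumerate}
Conditions on letters are written out as disjunctions over $\Sigma$. Let $\iota$ be a Boolean formula of polynomial size saying that $W^0_2$ is the letter of the initial configuration at position $p_2$. Put $\varphi:=\K\chi\wedge\Diamond[0]\K\iota$. This formula is computable in polynomial time. We show that it is satisfiable iff the machine accepts.

\medskip\noindent\textbf{Soundness.} Suppose $\varphi$ holds. By (A1), the experiment $[y_k]$ reveals the truth value of $\beta_k$ and nothing else. So the cell of $u$ after $[0][1][y_1]\cdots[y_{k-1}]$ consists of the states on its edge that agree with it on $\beta_1,\dots,\beta_{k-1}$. By (A2) and induction on $k$, every edge contains states with every triple of addresses.

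Similarly, the cell of $u$ after $[j][\mathrm{read}_r]$ is determined by its side-$j$ vertex $v$ and the address $p_r(u)$. By (A3) there are therefore words $w_{v,r}:\mathbb{Z}/2^n\to\Sigma$ such that $W^j_r$ equals $w_{v,r}(p_r(u))$ at every $u\in v$. Applying (A4) to states with addresses $(p,p,p)$ shows that $w_{v,r}$ does not depend on $r$. Call this word $w_v$.

By (A3), $D$ and $B$ are constant on each edge. Consider an edge with $B=b$, source $v$, and target $v'$, where $w_v$ is a non-halting configuration. Applying (A5) to its states with addresses $(p-1,p,p+1)$ shows that $w_{v'}$ is successor $b$ of $w_v$.

Now let $w_v$ be any configuration, and apply (A6) to a state of $v$ in which $p_2$ is the head position. It follows that $w_v$ is not rejecting. It also follows that some successor of $w_v$ is the word of a vertex if $w_v$ is existential, and that both successors are if $w_v$ is universal. By induction on the length of the longest computation from it, every reachable configuration that is the word of a vertex is accepted. The second conjunct of $\varphi$ makes the initial configuration such a word.

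\medskip\noindent\textbf{Completeness.} Take a finite accepting computation tree, with a node on side $j$ when its distance from the root is congruent to $j$ modulo $2$. The states are the tuples $(e,p_1,p_2,p_3)$ of an edge of the tree and three addresses, with the uniform prior. Let $D$ be the side of the parent in $e$, and $B$ the number of the successor taken. Let $W^j_r$ be the letter at position $p_r$ in the configuration at the side-$j$ endpoint of $e$.

Without intervention $X=2$, and then $S=0$. When $X=j\in\{0,1\}$, the signal names the side-$j$ endpoint of $e$. When $X=y_k$, it is the corresponding address digit. The associated graph is the tree, and (A1)--(A6) hold by construction. The root witnesses $\Diamond[0]\K\iota$.
\end{proof}

\begin{remark}[Binary signals]\label{rem:binary}
If the range of $S$ is fixed to be $\{0,1\}$, satisfiability is still $\NEXP$-hard. Keep (A1)--(A4), but delete the operators $[j]$ and $[0][1]$ displayed in (A2) and (A3), the index $j$, and the conditions on $D$ and $B$. The same argument shows that every triple of addresses occurs in $\Omega_0$, and that $W_r=w(p_r)$ for a single word $w$. Every word arises in this way from a model with a binary signal. Read addresses as positions in a square grid and letters as tiles. Boolean formulas in $p_1,p_2,W_1,W_2$ then express the $\NEXP$-complete problem of tiling an exponentially large grid \citep{BGG}.
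\end{remark}

\subsection{Tables}\label{sec:tables}

We turn to the upper bounds, which allow any number of agents. Fix a formula $\varphi$ of length $n$. By a subformula we mean an occurrence of one. Each subformula $\psi$ is evaluated at a definite history $h_\psi$, which lists the interventions in whose scope it lies. Let $H$ be the set of these histories; it is closed under prefixes. Let $\mathbf{V}_\varphi$ contain the variables of $\varphi$ and the signals of its agents, and let $N$ be the set of values \emph{named} in $\varphi$. Each of these three sets has at most $n$ elements.

A \emph{table} $T$ assigns a value $T(h,V)$ to each $h\in H$ and $V\in\mathbf{V}_\varphi$. It is \emph{compatible} with a linear order $\prec$ on $\mathbf{V}_\varphi$ if:
\begin{enumerate}[label=(\roman*),nosep]
\item $T(h,V)=v$ whenever $h$ sets $V$ to $v$;
\item if neither $h$ nor $h'$ sets $V$, and $T(h,W)=T(h',W)$ for all $W\prec V$, then $T(h,V)=T(h',V)$.
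\end{enumerate}
A \emph{labeling} $\ell$ for $T$ assigns $0$ or $1$ to each subformula. It must respect the Boolean connectives, give $[\alpha]\psi$ the label of $\psi$, and give an atom $\psi=(V=v)$ the label $1$ iff $T(h_\psi,V)=v$. A \emph{renaming} is an injective map on values that fixes $N$ pointwise. Renaming the entries in any column of a table changes neither its compatibility nor its labelings.

Suppose we have a finite set of states with positive priors, and a labeled table $(T_u,\ell_u)$ for each state $u$. Records and cells can be read off the tables. We can then evaluate each comparison, interpreting each argument $\psi$ of a probability term as the event $\{u:\ell_u(\psi)=1\}$. The family is \emph{correct} if every comparison evaluates to its label at every state. The next lemma is the characterization of state descriptions in \cite{MII}, adapted to our setting.

\begin{lemma}[Models from Tables]\label{lem:tables}
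$\varphi$ is satisfiable iff there is a correct family whose tables are all compatible with one order and in which some state labels $\varphi$ with $1$. The family and the model can be taken to have the same states and priors.
\end{lemma}

\begin{proof}
Given a model, put $T_u(h,V)=V_h(u)$, label subformulas by their truth values, and restrict the model's order to $\mathbf{V}_\varphi$. Only (ii) needs checking. Variables outside $\mathbf{V}_\varphi$ are never set. So if $h$ and $h'$ give the same values to the members of $\mathbf{V}_\varphi$ before $V$, then by induction they give the same values to all variables before $V$, and hence to $V$.

Conversely, given a family, define $f_V(u,\cdot)$ on the tuple $(T_u(h,W))_{W\prec V}$ to be $T_u(h,V)$ whenever $h$ does not set $V$. Define it arbitrarily elsewhere. By (ii) this is unambiguous. Induction along $\prec$, using (i), gives $V_h(u)=T_u(h,V)$ for all $h\in H$. So the model has the same cells as the family, and induction on subformulas shows that labels are truth values.
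\end{proof}

\subsection{The Additive Languages Are Decidable}

A linear inequality that holds on several cells also holds on their union. We may therefore merge cells that look alike and obtain a linear program. The harder step is to turn a solution of that program back into a model. Herwig's theorem lets us randomize the signals so that a record reveals exactly the merged cell.

\begin{proposition}\label{prop:lin}
For formulas of length $n$ and depth $d$, $\SAT^{\mathrm{lin}}$ is decidable in time $2^{n^{O(d+1)}}$.
\end{proposition}

\begin{proof}
For each comparison $\theta$ in $\varphi$, introduce a relation symbol $R_\theta$ of arity $|h_\theta|+1\leq d+1$. Given a table, write $\rho_\theta$ for the record at $h_\theta$ of the agent of $\theta$.

A \emph{diagram} $\tau$ consists of a labeled table $(T_\tau,\ell_\tau)$ and a structure $\mathfrak{D}_\tau$ for these symbols. The universe of $\mathfrak{D}_\tau$ consists of $N$ and the entries of $T_\tau$, and we require that $\ell_\tau(\theta)=1$ iff $R_\theta$ holds of $\rho_\theta(\tau)$. We take unnamed entries from a fixed pool of $n^2$ values, so there are $2^{n^{O(d+1)}}$ diagrams. A \emph{frame} consists of an order $\prec$ and a structure on $N$. A diagram belongs to the frame if its table is compatible with $\prec$ and it induces that structure on $N$. There are $2^{n^{O(d+1)}}$ frames.

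Within a frame, consider the map that fixes $N$ and sends $\rho_\theta(\tau)$ coordinatewise to $\rho_\theta(\tau')$. Write $\tau\sim_\theta\tau'$ if this map is well defined and is an isomorphism between the substructures of $\mathfrak{D}_\tau$ and $\mathfrak{D}_{\tau'}$ induced on its domain and range. This is an equivalence relation, and the label of $\theta$ is constant on each class.

Let $\theta$ be $\mathbf{t}\geq\mathbf{t}'$, let $E$ be a class of $\sim_\theta$, and let $w$ assign weights to diagrams. Define $L_{\theta,E}(w)$ to be $\mathbf{t}-\mathbf{t}'$ with each $\PP_a(\psi)$ replaced by
\[
\sum\{w(\tau):\tau\in E,\ \ell_\tau(\psi)=1\}.
\]
This is a homogeneous linear form in $w$. A \emph{witness} is a set $\Delta$ of diagrams in one frame, at least one of which labels $\varphi$ with $1$, together with nonnegative weights $w_a$ that are positive exactly on $\Delta$. For each comparison $\theta$ of agent $a$ and each class $E$ meeting $\Delta$, we require
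\begin{equation}\label{eq:witness}
L_{\theta,E}(w_a)\geq0\iff\theta\text{ has label $1$ on }E.
\end{equation}
For a common prior we also require the $w_a$ to be equal.

\medskip\noindent\textbf{From a model to a witness.} Interpret $R_\theta$, on the set of all values, as the set of records $\rho_\theta(u)$ of states $u$ at which $\theta$ is true. The truth of $\theta$ depends only on the record. So the labeled table of a state, with the structure induced on its entries and $N$, is a diagram after renaming. All these diagrams lie in one frame. Let $w_a(\tau)$ be $a$'s prior probability of the states with diagram $\tau$.

States with the same record $\rho_\theta$ have $\sim_\theta$-equivalent diagrams. Hence the states with diagram in $E$ form a union of $a$'s cells at $h_\theta$, and $L_{\theta,E}(w_a)$ is a positive combination of the values of $\mathbf{t}-\mathbf{t}'$ on these cells. Those values are all nonnegative if $\theta$ has label $1$ on $E$, and all negative otherwise. This proves \eqref{eq:witness}.

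\medskip\noindent\textbf{From a witness to a model.} Rename the diagrams in $\Delta$ so that any two of their universes meet exactly in $N$, and let $\mathfrak{A}$ be the union of their structures. They agree on $N$, so each is an induced substructure of $\mathfrak{A}$. Let $\mathfrak{B}$ be given by Herwig's theorem, and let $G$ be the group of automorphisms of $\mathfrak{B}$ that fix $N$ pointwise. Then
\begin{equation}\label{eq:orbit}
\tau\sim_\theta\tau'\iff\rho_\theta(\tau)\text{ and }\rho_\theta(\tau')\text{ lie in the same $G$-orbit}.
\end{equation}
The forward direction is the extension property, and the converse follows by restricting an automorphism.

Take $\Delta\times G$ as the set of states. Give $(\tau,g)$ the table $g\circ T_\tau$, the labeling $\ell_\tau$, and prior probability proportional to $w_a(\tau)$ for agent $a$. The new tables are renamings of the old ones, so they are compatible with $\prec$.

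Fix a comparison $\theta$ of agent $a$ and a state $(\tau,g)$. Let $s=g\rho_\theta(\tau)$ be its record, $O$ the orbit of $s$, and $E$ the class of $\tau$. By \eqref{eq:orbit}, the number of $g'\in G$ with $g'\rho_\theta(\tau')=s$ is $|G|/|O|$ if $\tau'\in E\cap\Delta$, and is $0$ for the other $\tau'\in\Delta$. So, conditional on the cell of $(\tau,g)$, the diagram is distributed proportionally to $w_a$ on $E$. By \eqref{eq:witness} the family is correct, and Lemma~\ref{lem:tables} gives a model.

\medskip\noindent\textbf{Finding a witness.} For each frame we run an elimination procedure in the style of \cite{Pratt}. Let $\Gamma$ initially contain all diagrams of the frame. Let $\Lambda_a$ be the cone of nonnegative weights supported in $\Gamma$ that satisfy, for each comparison $\theta$ of $a$, the inequality $L_{\theta,E}\geq0$ on classes labeled $1$ and $L_{\theta,E}\leq0$ on classes labeled $0$. For a common prior, replace each $\Lambda_a$ by the intersection of all these cones. Delete $\tau$ from $\Gamma$ if, for some $a$, either
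\begin{itemize}[nosep]
\item $w(\tau)=0$ for all $w\in\Lambda_a$, or
\item $\tau$ lies in a class $E$ labeled $0$ for some comparison $\theta$ of $a$, and $L_{\theta,E}$ vanishes on $\Lambda_a$.
\end{itemize}
Recompute the cones and repeat until nothing is deleted. Each test is a linear program, so this takes time polynomial in the number of diagrams.

As long as $\Gamma$ contains the set $\Delta$ of a witness, that witness's weights lie in the cones, so no member of $\Delta$ is deleted. Conversely, at termination each required strict inequality, whether $w(\tau)>0$ or $L_{\theta,E}(w)<0$, holds at some point of the relevant cone. The sum of these points satisfies all of them. Thus a witness exists iff, for some frame, a surviving diagram labels $\varphi$ with $1$.
\end{proof}

\subsection{One Experiment Is Decidable}

At depth $1$, each agent's cells split into groups according to her initial reading, and no cell used by the formula combines two experiments. We can then shrink a model without changing the probabilities inside any cell that we keep. This works whatever arithmetic the formula uses.

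\begin{proposition}\label{prop:depth1}
A satisfiable formula of length $n$ and depth at most $1$, in any of the four languages, has a model with $2^{\mathrm{poly}(n)}$ states. Satisfiability of such formulas is in $\EXPSPACE$.
\end{proposition}

\begin{proof}
Take a model and its family of labeled tables. The \emph{profile} of a state is its labeled table up to renaming each column separately. It thus records the labels, the named entries, and the equalities within each column. The set $\Delta$ of profiles that occur has size $2^{\mathrm{poly}(n)}$. Let $w_a(\tau)$ be $a$'s prior probability of profile $\tau$.

A \emph{sheet} for agent $a$ is a finite set of pairs $(\tau,c)$ with positive weights, where $\tau\in\Delta$ and $c$ is a column for $S_a$ that fits $\tau$. We require that the pairs with profile $\tau$ have total weight $w_a(\tau)$, and that $a$'s comparisons evaluate to their labels when cells are computed from $c$. The second requirement depends only on the distribution of profiles within each cell. The model supplies a sheet for every agent.

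Conversely, any choice of one sheet per agent yields a model. As states take the tuples $(\tau,(c_a)_a)$ with each $(\tau,c_a)$ in the sheet of $a$. Use $c_a$ as the column of $S_a$, and fill the other columns in any way that fits $\tau$. Give this state probability
\[
w_b(\tau)\prod_a p_a(c_a\mid\tau)
\]
for agent $b$, where $p_a$ is the weight function of $a$'s sheet. The marginal of $b$'s prior on $(\tau,c_b)$ is $b$'s sheet, so the family is correct and Lemma~\ref{lem:tables} applies. If the original priors were equal, so are the new ones. There are at most $n$ agents, so it suffices to shrink each sheet to size $2^{\mathrm{poly}(n)}$.

Fix a sheet, and divide it into \emph{groups} according to the initial reading $s=c(\varepsilon)$. Every cell lies within one group. Let $w^s(\tau)$ be the weight of profile $\tau$ in group $s$.

\medskip\noindent\textbf{Shrinking a group.} A \emph{slot} of $\tau$ is a maximal set of histories on which the signal column takes a single value that is unnamed and different from the initial reading. The slots are determined by $\tau$. Number them with distinct elements $j\in\mathbb{Z}/n$.

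For each unnamed value $t\neq s$, let $m_t(\tau,j)$ be the weight of the pairs in the group that have profile $\tau$ and value $t$ in slot $j$. Then $\sum_t m_t(\tau,j)=w^s(\tau)$ for every slot $j$ of $\tau$. By Carath\'eodory's theorem, there are a set $Y$ of at most $n|\Delta|$ values and numbers $\lambda_t>0$ such that
\[
\sum_{t\in Y}\lambda_t\,m_t(\tau,j)=w^s(\tau)\qquad\text{for all $\tau$ and all slots $j$ of $\tau$.}
\]

Rebuild the group as follows. Choose $\tau$ with weight $w^s(\tau)$, and choose $z\in\mathbb{Z}/n$ uniformly. Independently for each slot $j$, choose $t_j\in Y$, taking the value $t$ with probability $\lambda_tm_t(\tau,j)/w^s(\tau)$. Fill slot $j$ with the new unnamed value $(t_j,z+j)$, and fill the other entries with $s$ or with named values, as $\tau$ dictates. Different slots receive different values, so the column fits $\tau$. The weights $w^s(\tau)$ are unchanged, and the new group has at most $n|\Delta|(n|\Delta|)^n$ pairs.

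Comparisons occur only at histories of length at most $1$. A cell with record $(s)$, $(s,s)$, or $(s,v)$ for a named value $v$ consists of all pairs in the group with certain profiles. Its distribution of profiles is therefore unchanged. Any other cell has a record $(s,(t,i))$ at some history $h$ of length $1$. It gives profile $\tau$ the weight $\lambda_tm_t(\tau,j)/n$ if $h$ lies in slot $j$ of $\tau$, and weight $0$ if $h$ lies in no slot of $\tau$. These weights are proportional to those in the old cell with record $(s,t)$ at $h$. So we still have a sheet.

\medskip\noindent\textbf{Discarding groups.} We have $\sum_s w^s=w_a$ in $\mathbb{R}^\Delta$. By Carath\'eodory's theorem again, we can keep at most $|\Delta|$ groups and rescale each by a positive factor so that this equation still holds. Rescaling a whole group changes no probability conditional on a cell. The resulting sheet has size $2^{\mathrm{poly}(n)}$.

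\medskip
To decide satisfiability, run through all families of labeled tables with $2^{\mathrm{poly}(n)}$ states, up to renaming. For each, check compatibility with a common order and that some state labels $\varphi$ with $1$. Then ask whether there are positive priors making the family correct. This is an existential sentence over the reals of exponential length, so it can be decided in exponential space.
\end{proof}

\subsection{Characterization}

\begin{proof}[Proof of Theorem~\ref{main}]
Every formula of $\mathcal{L}^{\mathrm{comp}}$ belongs to $\mathcal{L}^{\mathrm{lin}}$. Part 1 therefore follows from Propositions~\ref{prop:2exp} and~\ref{prop:lin}, since $d\leq n$.

For part 2, Proposition~\ref{prop:undec} gives hardness and Proposition~\ref{prop:depth1} gives the bound at depth at most $1$. For membership in $\Sigma^0_1$, enumerate all finite families of labeled tables and test each as at the end of the last proof. By Lemma~\ref{lem:tables}, this search succeeds exactly on the satisfiable formulas.

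The lower bounds use one agent, so they are unaffected by whether priors must be equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Pure formulas have depth $0$. In the additive case, trying all branches of an $\NP$-reduction would put a $\TwoEXP$-hard problem in $\EXP$, contrary to the time hierarchy theorem. In the multiplicative case, a computable reduction would decide the halting problem. So would an enumeration of the valid formulas, run alongside the enumeration of the satisfiable ones.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

The reduction of \cite{MII} rests on the fact that the causal content of a formula can be checked one state at a time. That remains true here, as Lemma~\ref{lem:tables} shows. What changes is that an intervention also determines which states an agent can tell apart, and this is a relation between states. Two consecutive experiments give enough control over that relation to make conditional probability undecidable.

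Their question does not fix a semantics, and our answer depends on ours in two ways. First, interventions must be able to inform beliefs. If they occur only inside beliefs, never with a comparison in their scope, then formulas have depth $0$ and obey the upper bounds we proved for the pure language. Second, undecidability needs an unbounded number of signal values, since a fixed bound would bound the number of cells and leave a question about real polynomials. Even with a binary signal, however, Remark~\ref{rem:binary} gives $\NEXP$-hardness. As $\NP\neq\NEXP$, there is then no $\NP$-reduction to the additive single-agent probability logics of \cite{MII}.

One might try to rescue the reduction by strengthening the pure language instead. Our proof shows the cost. Read the outer $\PP$ in Proposition~\ref{prop:undec} as a common prior, $[j]\PP$ as the credence of an agent $j$, and $[0][1]\PP$ as the credence obtained by pooling the two agents' signals. The argument goes through unchanged. So a pure logic of conditional probability with operators for the prior and for pooled information is itself undecidable.

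We have not determined the exact complexity of the multiplicative languages at depths $0$ and $1$, nor whether those two depths differ. It would also be interesting to know what happens when agents forget earlier readings, or are not told that an intervention has taken place.

\end{document}
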